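# A short proof of mean squared consistency for kernel covariance estimators of inhomogeneous point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coeurjolly and Guan (2014) estimate the covariance of two sums over an inhomogeneous spatial point process by a kernel method that uses an auxiliary Poisson process. We give a short consistency proof for a family of such estimators. It assumes integrable cumulant densities up to order four, bounded model functions that are Lipschitz at the true parameter, and a suitably growing kernel range. Mean squared consistency with an estimated parameter also requires a moment bound on the estimation error. The proof rests on one decomposition of double sums, whose variance bound involves three integrals. The estimators and hypotheses are formulated from the authors' description of their method, and have not been compared with their exact theorem statement.

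*Keywords:* Point processes; Covariance estimation; Kernel estimation; Cumulant measures

## 1. Introduction

Standard errors for a fitted intensity depend on the covariance between sums $\sum f(u)$ and $\sum h(u)$ taken over an observed point pattern. This covariance involves the pair correlation function, which one would often prefer not to model. Heinrich and Prokešová (2010) studied a kernel estimator for stationary processes and $f=h=1$. Coeurjolly and Guan (2014) treated general $f$ and $h$ and an estimated parametric intensity. They replaced numerical integration by sums over simulated Poisson points, and proved mean squared consistency. See Jalilian et al. (2024) for a later use of their method.

The main task is to bound the variance of a double sum. One established method expands it in factorial moment measures, according to which points coincide (e.g. Heinrich et al., 2012, Lemma 2.1), and then looks for cancellations. Another uses the partition formula of Jolivet (1981); see Biscio and Lavancier (2016, Section 5).

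Our proof needs neither enumeration. We regard the data, the simulated points and Lebesgue measure as a single random measure, and centre it before taking moments. Ordinary cumulant measures then absorb all coincidences of points, and the variance of the quadratic part consists of three integrals. The same lemma controls the effect of estimating the parameter, so that no moment of the process beyond the fourth is needed.

The ingredients are classical. The three-term variance formula comes from spectral estimation for time series (Parzen, 1957), and expanding a kernel estimator in the parameter follows Andrews (1991). Yang and Guan (2024) use covariance functions that include the diagonal to study periodograms of stationary point processes. Our contribution is the short route from these ideas to Theorem 1.

One limitation should be stated plainly. The text of Coeurjolly and Guan (2014) available to us ends at their equation (4), before the formula for the estimator, the assumptions and the proofs. We therefore treat a family containing the natural forms of the estimator they describe, under the cumulant conditions customary for this problem. Theorem 1 is proved in full, but we have not verified that their hypotheses imply ours. Our comparison of proofs refers to the two methods cited above.

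Section 2 fixes notation. Section 3 defines the estimators and states the results. The proofs are in the Appendix.

## 2. Background and notation

Let $\mathbf X$ be a simple point process on $\mathbb R^d$ with product densities $\rho_1,\dots,\rho_4$ (see Daley and Vere-Jones, 2003). Its intensity is $\rho_1(u)=\rho(u;\theta^\star)$, where $\theta^\star\in\Theta\subseteq\mathbb R^p$. We assume second-order intensity reweighted stationarity:
$$\rho_2(u,v)=\rho_1(u)\rho_1(v)g(v-u).$$
The factorial cumulant densities $q_m$ are defined recursively by
$$\rho_m(u_1,\dots,u_m)=\sum_{\pi}\prod_{B\in\pi}q_{|B|}(u_i,\ i\in B), \tag{1}$$
where $\pi$ runs over the partitions of $\{1,\dots,m\}$.

The process is observed in bounded Borel windows $W_n$ with volumes $1\le |W_n|\to\infty$. The functions $f(u;\theta)$, $h(u;\theta)$ and $\rho(u;\theta)$ are jointly Borel, and an omitted parameter means $\theta^\star$. The quantity to be estimated is
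$$c_n=|W_n|^{-1}\operatorname{Cov}\Big[\sum_{u\in\mathbf X\cap W_n}f(u),\sum_{u\in\mathbf X\cap W_n}h(u)\Big].$$
By Campbell's formulas, $c_n=c_{1,n}+c_{2,n}$ with
$$c_{1,n}=\frac1{|W_n|}\int_{W_n}fh\rho\,du,\qquad c_{2,n}=\frac1{|W_n|}\iint_{W_n^2}f(u)h(v)\rho(u)\rho(v)\{g(v-u)-1\}\,du\,dv .$$

We write $\|\cdot\|$ for the Euclidean norm, $o$ for the origin and $\|Z\|_r=(\mathrm E|Z|^r)^{1/r}$. The letter $C$ denotes constants that do not depend on $n$.

## 3. Kernel estimators and their asymptotic properties

### 3.1. The estimators

Let $\mathbf Y$ be a homogeneous Poisson process with intensity $\lambda>0$, independent of $\mathbf X$. Consider three measures on $W_n$:
$$N_0^\theta(du)=\rho(u;\theta)\,du,\qquad N_1^\theta=\sum_{u\in\mathbf X\cap W_n}\delta_u,\qquad N_2^\theta=\sum_{u\in\mathbf Y\cap W_n}\frac{\rho(u;\theta)}{\lambda}\,\delta_u .$$
At $\theta^\star$, each has mean $\rho(u)\,du$.

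Fix an index $l\in\{0,1,2\}$ and a real matrix $(A_{ij})_{0\le i,j\le2}$ with $A_{11}=1$ and $\sum_{i,j}A_{ij}=0$. Let $k_n$ be Borel weight functions on $\mathbb R^d$. We set $k_n(o)=0$, which removes the diagonal from double sums. Define $\hat c_n=\hat c_{1,n}+\hat c_{2,n}$ by
$$\hat c_{1,n}(\theta)=\frac1{|W_n|}\int f(u;\theta)h(u;\theta)\,N_l^\theta(du),$$
$$\hat c_{2,n}(\theta)=\frac1{|W_n|}\sum_{i,j}A_{ij}\iint k_n(v-u)f(u;\theta)h(v;\theta)\,N_i^\theta(du)N_j^\theta(dv). \tag{2}$$
We call the estimator *centred* if every row and every column of $A$ sums to zero.

The main example is $A_{11}=A_{22}=1$, $A_{12}=A_{21}=-1$, with all other entries zero. It is centred, and it is a sum over the augmented pattern:
$$\hat c_{2,n}(\theta)=\frac1{|W_n|}\sum^{\ne}_{u,v\in(\mathbf X\cup\mathbf Y)\cap W_n}k_n(v-u)f(u;\theta)h(v;\theta)s(u;\theta)s(v;\theta), \tag{3}$$
where $s=1$ on $\mathbf X$ and $s=-\rho(\cdot\,;\theta)/\lambda$ on $\mathbf Y$. Replacing the index 2 by 0 gives the version with integrals.

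The family also contains uncentred estimators, in which a single correction is subtracted from the double sum over $\mathbf X$. The correction may be a double integral ($A_{00}=-1$), a double sum over $\mathbf Y$ ($A_{22}=-1$), or a sum over $\mathbf X\times\mathbf Y$ ($A_{12}=-1$).

### 3.2. Assumptions and results

Throughout, we assume the following.

**(i)** The weights $k_n$ are integrable and uniformly bounded, and $k_n\to1$ almost everywhere.

**(ii)** The function $g-1$ is integrable, and for $m=2,3,4$,
$$\sup_{u_1}\int|q_m(u_1,\dots,u_m)|\,du_2\cdots du_m<\infty .$$

**(iii)** Each $\psi\in\{f,h,\rho\}$ is bounded at $\theta^\star$, and $\sup_u|\psi(u;\theta)-\psi(u)|=O(\|\theta-\theta^\star\|)$ as $\theta\to\theta^\star$.

Assumption (ii) is a fourth-order condition of Brillinger type; compare Guan and Loh (2007). Some statements also use the following.

**(iv)** The functions $f,h,\rho$ are bounded on $\mathbb R^d\times\Theta$.

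**(v)** For each $\psi\in\{f,h,\rho\}$ there is a bounded Borel function $\dot\psi:\mathbb R^d\to\mathbb R^p$ such that, as $\theta\to\theta^\star$,
$$\sup_u|\psi(u;\theta)-\psi(u)-(\theta-\theta^\star)^\top\dot\psi(u)|=O(\|\theta-\theta^\star\|^2).$$

Bounded first derivatives in $\theta$ near $\theta^\star$ give the Lipschitz bound in (iii). Bounded first and second derivatives give (v).

Let $\hat\theta_n$ be any $\Theta$-valued estimator. It may depend on both $\mathbf X$ and $\mathbf Y$. Put
$$\eta_n=\min(1,\|\hat\theta_n-\theta^\star\|),\qquad V_n=1+\int|k_n|,\qquad \beta_n=\int|k_n-1|\,|g-1| .$$
By dominated convergence, $\beta_n\to0$.

**Theorem 1.** *Assume (i)–(iii). Let $\omega_n=V_n^{1/2}$ if the estimator is centred and $\omega_n=V_n$ otherwise, and suppose that $\omega_n=o(|W_n|^{1/2})$.*

*(a) At the true parameter,*
$$\|\hat c_n(\theta^\star)-c_n\|_2\le C\big(\beta_n+\omega_n|W_n|^{-1/2}\big)\to0 .$$

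*(b) If $\omega_n\eta_n\to0$ in probability, then $\hat c_n(\hat\theta_n)-c_n\to0$ in probability. This applies whenever $\hat\theta_n-\theta^\star=O_P(|W_n|^{-1/2})$.*

*(c) Under (iv),*
$$\|\hat c_n(\hat\theta_n)-c_n\|_2\le C\big\{\beta_n+V_n\big(|W_n|^{-1/2}+\|\eta_n\|_2\big)\big\}.$$

*(d) Under (iv) and (v), a centred estimator satisfies*
$$\|\hat c_n(\hat\theta_n)-c_n\|_2\le C(\beta_n+\tau_n+\tau_n^2),\qquad \tau_n=V_n^{1/2}\big(|W_n|^{-1/2}+\|\eta_n\|_4\big).$$

We now specialize to the usual weights. Let $k$ be a bounded Borel kernel that vanishes outside the ball of radius $R$ about $o$, with $k(z)\to1$ as $z\to o$. Let $b_n$ be bandwidths such that $r_n=b_n|W_n|^{1/d}\to\infty$. For $z\neq o$, take
$$k_n(z)=k(z/r_n)\qquad\text{or}\qquad k_n(z)=\frac{|W_n|\,k(z/r_n)}{|W_n\cap(W_n-z)|}, \tag{4}$$
with $0/0=0$. For the second, edge-corrected choice, assume that $W_n$ is convex and contains a ball of radius $2Rr_n$. The first choice needs no condition on the shape of $W_n$.

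**Corollary 2.** *Assume (ii)–(iv) and use the weights (4). Then $\mathrm E\{\hat c_n(\hat\theta_n)-c_n\}^2\to0$ in each of the following cases:*

1. *$b_n^{2d}|W_n|\to0$ and $\mathrm E\|\hat\theta_n-\theta^\star\|^2=O(|W_n|^{-1})$;*
2. *the estimator is centred, (v) holds, $b_n\to0$ and $\mathrm E\|\hat\theta_n-\theta^\star\|^4=O(|W_n|^{-2})$.*

**Remark.** A rate in probability for $\hat\theta_n$ cannot replace the moment conditions. Let $\mathbf X$ be Poisson, with $\rho(u;\theta)=\theta\in[1/2,2]$, $\theta^\star=1$ and $f=h=1$. Use (3) with $l=1$ and $k_n(z)=\mathbf 1(0<\|z\|\le r_n)$, on cubes of side $r_n/b_n$ with $b_n\to0$. Then
$$\mathrm E\,\hat c_n(2)-c_n=|W_n|^{-1}\iint_{W_n^2}k_n(v-u)\,du\,dv\sim V_n .$$
Independently of $(\mathbf X,\mathbf Y)$, let $\hat\theta_n=2$ with probability $1/V_n$, and $\hat\theta_n=1$ otherwise. Then $\mathrm P(\hat\theta_n=\theta^\star)\to1$, but the mean squared error of $\hat c_n(\hat\theta_n)$ is at least $(1+o(1))V_n\to\infty$.

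## Appendix. Proofs

We drop the index $n$ from $W_n$, $V_n$, $\eta_n$ and $\hat\theta_n$.

### A.1. A decomposition of double sums

Let $D=W\times\{0,1,2\}$, with points written $x=(u,i)$ and $y=(v,j)$. Let $\ell$ be Lebesgue measure on each of the three layers. Define a random measure $\xi$ on $D$ as follows:

- on layer 0, it is Lebesgue measure;
- on layer 1, it is the counting measure of $\mathbf X\cap W$;
- on layer 2, it is $\lambda^{-1}$ times the counting measure of $\mathbf Y\cap W$.

Put $\mu=\mathrm E\xi\le C\ell$ and $M=\xi-\mu$. We write $\nu(\phi)$ for $\int\phi\,d\nu$.

By (1) and (ii), $\mathrm E\,\xi(D)^4<\infty$. This justifies all uses of Fubini's theorem below, since the integrands are bounded. The ordinary cumulant measures of $\xi$ are $\kappa_2=\mathrm EM^{\otimes2}$, $\kappa_3=\mathrm EM^{\otimes3}$, and the measure $\kappa_4$ determined by
$$\mathrm EM^{\otimes4}=\kappa_4+\text{the three pairings of the form }\kappa_2\otimes\kappa_2 . \tag{5}$$
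Their total variations satisfy, for Borel sets $B\subseteq D$,
$$|\kappa_m|(B\times D^{m-1})\le C\,\ell(B),\qquad m=2,3,4. \tag{6}$$

To see this, note that the layers are independent, so their cumulant measures add. Layer 0 contributes nothing. Layer 2 contributes $\lambda^{1-m}$ times Lebesgue measure on the diagonal. For layer 1 we use the standard relation between ordinary and factorial cumulants, obtained by sorting tuples by their coincidences and inserting (1). It says that the $m$th cumulant measure is a sum over the partitions of $\{1,\dots,m\}$. A partition with $t$ blocks contributes the image of $q_t(u_1,\dots,u_t)\,du_1\cdots du_t$ under the map that repeats each $u_r$ in the positions of block $r$. Each such measure satisfies (6), by (ii) and the boundedness of $q_1=\rho$.

For bounded Borel $\phi$, (5) and (6) give
$$\mathrm EM(\phi)^4=\kappa_4(\phi^{\otimes4})+3\kappa_2(\phi^{\otimes2})^2\le C|W|^2\sup|\phi|^4 . \tag{7}$$

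For a function $a$ on $D^2$, set
$$T(a)=\frac{\xi^{\otimes2}(a)}{|W|},\qquad \bar a(x)=\int\{a(x,y)+a(y,x)\}\,\mu(dy).$$

**Lemma 3.** *Let $a$ be Borel, with $|a(x,y)|\le C|k_n(v-u)|$. Then $T(a)=\mathrm ET(a)+L+Z$, where $L=M(\bar a)/|W|$ and*
$$\Big|\mathrm ET(a)-\frac{\mu^{\otimes2}(a)}{|W|}\Big|\le C,\qquad \|L\|_4\le\frac{CV}{|W|^{1/2}},\qquad \|Z\|_2\le\frac{CV^{1/2}}{|W|^{1/2}} .$$

*Proof.* Substituting $\xi=\mu+M$ gives
$$|W|\,T(a)=\mu^{\otimes2}(a)+M(\bar a)+M^{\otimes2}(a).$$
The last term has mean $\kappa_2(a)$, which is $O(|W|)$ by (6). This proves the first bound. The second follows from (7), since $|\bar a|\le CV$.

It remains to bound $Z=\{M^{\otimes2}(a)-\kappa_2(a)\}/|W|$. One of the pairings in (5) cancels the squared mean, so
$$|W|^2\,\mathrm EZ^2=\int a(x,y)a(x',y')\big\{\kappa_4(dx,dy,dx',dy')+\kappa_2(dx,dx')\kappa_2(dy,dy')+\kappa_2(dx,dy')\kappa_2(dy,dx')\big\}.$$
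The first integral is $O(|W|)$ by (6). In the other two, bound $|a(x',y')|$ by a constant and integrate out $x'$ and $y'$ using (6). What remains is at most $C\iint|a|\,d\ell\,d\ell\le C|W|V$. ∎

For any random variable $\zeta\in[0,1]$, whatever its dependence on $\xi$, the lemma and Hölder's inequality give
$$\|\zeta\,T(a)\|_2\le|\mathrm ET(a)|\,\|\zeta\|_2+\frac{CV}{|W|^{1/2}}\|\zeta\|_4+\frac{CV^{1/2}}{|W|^{1/2}} . \tag{8}$$
Let $U$ denote $T(a)$ for $a(x,y)=|k_n(v-u)|$. The lemma also shows that $\mathrm EU\le CV$.

### A.2. Proof of Theorem 1

Put $w_\theta(u,1)=1$ and $w_\theta(u,0)=w_\theta(u,2)=\rho(u;\theta)$, so that $N_i^\theta$ is layer $i$ of $w_\theta\,\xi$. Let
$$F_\theta(x)=f(u;\theta)w_\theta(x),\qquad H_\theta(y)=h(v;\theta)w_\theta(y).$$
Then
$$\hat c_{2,n}(\theta)=T(a_\theta),\qquad a_\theta(x,y)=k_n(v-u)A_{ij}F_\theta(x)H_\theta(y).$$
As before, we omit the subscript $\theta^\star$. Every layer of $w\mu$ equals $\rho(u)\,du$. Hence, for a centred estimator,
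$$\int k_n(v-u)A_{ij}H(y)\,\mu(dy)=0\quad\text{for all }x,\qquad \int k_n(v-u)A_{ij}F(x)\,\mu(dx)=0\quad\text{for all }y. \tag{9}$$

By (iii), there is an $\varepsilon\in(0,1]$ such that, on the event $G=\{\|\hat\theta-\theta^\star\|\le\varepsilon\}$, replacing $\theta^\star$ by $\hat\theta$ changes $f,h,\rho$ and their products by at most $C\eta$, uniformly in space. Under (iv) the same holds outside $G$, because there $\eta\ge\varepsilon$. Writing $\Delta=T(a_{\hat\theta})-T(a)$, we obtain
$$|\Delta|\le C\eta\,U\qquad\text{on }G,\text{ and everywhere under (iv).} \tag{10}$$

*The single integral.* We have $\hat c_{1,n}(\theta^\star)-c_{1,n}=M(\phi)/|W|$ for a bounded function $\phi$. On $G$, and everywhere under (iv),
$$|\hat c_{1,n}(\hat\theta)-\hat c_{1,n}(\theta^\star)|\le C\eta\,\frac{\xi(D)}{|W|}\le C\eta+C\,\frac{|M(D)|}{|W|}.$$
By (7), the error in $\hat c_{1,n}(\hat\theta)$ is therefore at most $C\eta$ plus a variable with $L^2$ norm $O(|W|^{-1/2})$. This is within each of the bounds claimed in (a)–(d), so only $\hat c_{2,n}$ remains.

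*Proof of (a).* At $\theta^\star$ and off the diagonal, $\mathrm E(N_i\otimes N_j)$ has density $\rho(u)\rho(v)$, except that for $i=j=1$ there is an extra factor $g(v-u)$. Since $A_{11}=1$ and $\sum A_{ij}=0$,
$$\mathrm ET(a)-c_{2,n}=\frac1{|W|}\iint_{W^2}\{k_n(v-u)-1\}f(u)h(v)\rho(u)\rho(v)\{g(v-u)-1\}\,du\,dv .$$
This is at most $C\beta_n$ in absolute value. Lemma 3 gives $\|T(a)-\mathrm ET(a)\|_2\le CV|W|^{-1/2}$. For a centred estimator, (9) gives $\bar a=0$. Then $L=0$, and the bound improves to $CV^{1/2}|W|^{-1/2}$.

In view of (a), it is now enough to bound $\Delta$.

*Proof of (b).* Here $\mathrm P(G)\to1$. By (10), $|\Delta|\le\eta\,O_P(V)$ on $G$, which settles the uncentred case.

In the centred case, let $e(x,y)=k_n(v-u)A_{ij}H(y)$ and $S(x)=\int e(x,y)\,\xi(dy)$. By (9), $S(x)=\int e(x,y)\,M(dy)$. Writing $\xi=\mu+M$ once more and using (6),
$$\mathrm E\,\xi(S^2)=\int e(x,y)e(x,y')\big\{\mu(dx)\kappa_2(dy,dy')+\kappa_3(dx,dy,dy')\big\}\le C|W|V .$$
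The Cauchy–Schwarz inequality gives $\mathrm E\,\xi(|S|)\le C|W|V^{1/2}$. The same bound holds for $S'(y)=\int k_n(v-u)A_{ij}F(x)\,\xi(dx)$. Expanding $F_{\hat\theta}(x)H_{\hat\theta}(y)$ in the increments of its two factors, we find on $G$ that
$$|\Delta|\le C\eta\,\frac{\xi(|S|+|S'|)}{|W|}+C\eta^2U=\eta\,O_P(V^{1/2})+\eta^2\,O_P(V)=o_P(1).$$

*Proof of (c).* By (10) and by (8) with $\zeta=\eta$,
$$\|\Delta\|_2\le C\|\eta U\|_2\le CV\big(\|\eta\|_2+|W|^{-1/2}\big).$$

*Proof of (d).* The expansion in (v) passes to products. The linear coefficient of $a_\theta$ is
$$\dot a(x,y)=k_n(v-u)A_{ij}\{\dot F(x)H(y)+F(x)\dot H(y)\}.$$
Decreasing $\varepsilon$ if necessary, we get
$$|\Delta|\le\eta\sum_{r=1}^p|T(\dot a_r)|+C\eta^2U .$$
This follows from (v) on $G$, and from (10) outside $G$, where $\eta\ge\varepsilon$.

Each term of $\dot a$ keeps one undifferentiated factor, so $\mu^{\otimes2}(\dot a_r)=0$ by (9). Lemma 3 then gives $|\mathrm ET(\dot a_r)|\le C$. Apply (8) to $T(\dot a_r)$ with $\zeta=\eta$, and to $U$ with $\zeta=\eta^2$. Since $\|\eta^2\|_2=\|\eta\|_4^2$ and $\|\eta^2\|_4\le\|\eta\|_4$,
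$$\|\Delta\|_2\le C\Big(\|\eta\|_4+V\|\eta\|_4^2+\frac{V\|\eta\|_4}{|W|^{1/2}}+\frac{V^{1/2}}{|W|^{1/2}}\Big)\le C(\tau_n+\tau_n^2).$$
This completes the proof. ∎

### A.3. Proof of Corollary 2

For the edge-corrected weights, translate $W$ so that it contains the closed ball of radius $2Rr_n$ about $o$. Let $\|z\|\le Rr_n$ and put $t=\|z\|/(2Rr_n)\le1/2$. Convexity gives $(1-t)W\subseteq W\cap(W-z)$. The edge correction therefore lies between $1$ and $(1-t)^{-d}\le2^d$, and it tends to 1 for each fixed $z$.

Thus both choices in (4) satisfy (i), with $V_n=O(r_n^d)=O(b_n^d|W_n|)$. In case 1, $V_n=o(|W_n|^{1/2})$ and Theorem 1(c) applies. In case 2, $V_n=o(|W_n|)$ and Theorem 1(d) applies. ∎
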